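# Pacing Equilibria in Second-Price Auctions with Mixtures of Few Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-price pacing equilibria (SPPEs) can be computed in polynomial time when the goods fall into a constant number of valuation types. We ask what happens when every good is instead a nonnegative *mixture* of $c$ types. The known algorithm covers $c=1$. For $c=2$, we prove that computing an exact SPPE is UEOPL-hard, and hence at least as hard as P-matrix linear complementarity and simple stochastic games. Approximate equilibria, in the sense of Chen, Kroer and Kumar, nevertheless admit an FPTAS when $c=2$. For $c=3$, the problem is PPAD-complete even at inverse-polynomial accuracy. Thus, unless UEOPL ⊆ FP, exact computation is tractable only for one type, and an FPTAS exists only for at most two.

## 1 Introduction

An advertiser with a budget typically scales all her bids by one *pacing multiplier*. A second-price pacing equilibrium (SPPE) is a state in which no budget is exceeded and only buyers who exhaust their budgets are paced (Conitzer et al. 2022). Finding one is PPAD-complete in general (Chen, Kroer and Kumar 2024).

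Huang et al. (2026) gave a polynomial-time algorithm for markets with a constant number of goods. They extended it to arbitrarily many goods of a constant number of *types*, such as user segments. A platform, however, rarely knows a user's segment. It holds a belief about the segment, and a buyer's value for the impression is the corresponding average of her values for the segments. There are still few types, but every good is a different mixture of them. We therefore ask: *does tractability survive when goods are mixtures of few types?*

With one type it does, because proportional goods can be merged into one. Our main result shows that it already fails with two, unless all of UEOPL can be solved in polynomial time.

**Theorem 1.** *Computing an exact SPPE is UEOPL-hard, even when every good is a mixture of two types, that is, when the valuation matrix has rank two.*

The reduction uses exponentially fine differences between values. At inverse-polynomial accuracy, the threshold moves up by exactly one type. Approximate equilibria are defined in Section 2.1.

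**Theorem 2.** *If every good is a mixture of two types, an $\varepsilon$-approximate SPPE can be computed in time polynomial in the input size and $1/\varepsilon$.*

**Theorem 3.** *There is a constant $K$ such that, for markets with $n$ buyers whose goods are mixtures of three types, computing an $n^{-K}$-approximate SPPE is PPAD-complete. So is computing an exact SPPE.*

### 1.1 Related Works

Chen and Li (2025) proved that a constant-factor approximate SPPE is PPAD-hard to find, and Liu (2026) extended this to every nontrivial constant. Their instances are sparse, so their rank grows with their size. On the positive side, Yan, Wang and Liu (2026) solve markets with a constant number of buyers. Balseiro, Kroer and Kumar (2021) study the existence and structure of pacing-based equilibria when values are inner products of feature vectors. We know of no earlier hardness result for finding an SPPE at constant rank.

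The class UEOPL ⊆ PPAD was introduced by Fearnley et al. (2020), who showed that it contains P-matrix linear complementarity and simple stochastic games. Finding the end of a unique line is hard under cryptographic assumptions (Hubáček and Yogev 2017). The class also appears in the work of Hollender, Maystre and Risse (2026) on crossing curves.

We use several known ideas. Reading one multiplier through another buyer's second price, and bounding multipliers with wealthy auxiliary buyers, come from the pacing reductions above. Deligkas, Fearnley and Savani (2020) obtained hardness for games on paths by packing a computation into a constant number of real registers. A two-type market gives us only two registers, with a restricted set of operations. To compute in them we fold the plane with maps of the kind introduced by Hénon (1976). Theorem 2 is a dynamic program in the spirit of the FPTAS of Ortiz and Irfan (2017) for tree games. Theorem 3 uses the standard lifting of Voronoi diagrams to upper envelopes.

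**Comparison with Huang et al. (2026).** Their algorithm decomposes the space of highest bids $\lambda=(\lambda_1,\dots,\lambda_m)$. Mixtures change this picture in two ways.

- **Dimension.** With $c$ pure types, $\lambda$ has $c$ degrees of freedom. With mixtures, it samples a convex function on the simplex of beliefs, and this function can have a separate piece for every buyer.
- **Geometry.** The pieces determine who competes with whom. For two types they form a path, and for three a planar map. The path allows approximation by dynamic programming, but it still carries enough information to make exact computation hard.

## 2 Preliminaries

### 2.1 Second-Price Pacing Games

A game has $n$ buyers, $m$ goods, values $v_{ij}\ge0$ and budgets $B_i>0$. Under multipliers $\alpha\in[0,1]^n$, buyer $i$ bids $\alpha_iv_{ij}$ on good $j$. Let $\lambda_j$ and $p_j$ be the highest and second-highest bids on $j$, counted with multiplicity.

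**Definition 1** (Chen, Kroer and Kumar 2024). Multipliers $\alpha$ and an allocation $x_{ij}\ge0$ with $\sum_ix_{ij}\le1$ form an *$\varepsilon$-approximate SPPE* if:

- (a) $x_{ij}>0$ implies $\alpha_iv_{ij}\ge(1-\varepsilon)\lambda_j$;
- (b) $\lambda_j>0$ implies $\sum_ix_{ij}=1$;
- (c) $\sum_jx_{ij}p_j\le B_i$;
- (d) $\sum_jx_{ij}p_j<(1-\varepsilon)B_i$ implies $\alpha_i\ge1-\varepsilon$.

An exact SPPE is the case $\varepsilon=0$.

Chen, Kroer and Kumar show that finding an exact SPPE is in PPAD, and that one of polynomial bit size always exists. By (d), exact multipliers are positive. We call a buyer *wealthy* if her budget exceeds twice her total value, so that her multiplier is at least $1-\varepsilon$ whenever $\varepsilon\le1/2$.

**Definition 2.** The goods are *mixtures of $c$ types* if $v_{ij}=u_i\cdot w_j$ for some $u_i,w_j\in\mathbb R^c_{\ge0}$.

For $c=2$, this is equivalent to rank at most two, since the two extreme columns generate all the others.

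An instance of the UEOPL-complete problem UniqueEOPL (Fearnley et al. 2020) consists of circuits $S,P:\{0,1\}^r\to\{0,1\}^r$ and $V:\{0,1\}^r\to\mathbb Z_{\ge0}$, with $P(0^r)=0^r\ne S(0^r)$ and $V(0^r)=0$. A solution is any of the following:

- (U1) a vertex $v$ with $P(S(v))\ne v$;
- (U2) a vertex $v\neq S(v)$ with $P(S(v))=v$ and $V(S(v))\le V(v)$;
- (U3) a vertex $v\ne0^r$ with $S(P(v))\ne v$;
- (U4) distinct vertices $u\ne S(u)$ and $v\ne S(v)$ with $V(u)=V(v)$ or $V(u)<V(v)<V(S(u))$.

### 2.2 Chains and Planar Programs

A *PL function* is a continuous piecewise linear function on $\mathbb R$ whose pieces are listed explicitly. All parameters we construct are rational with polynomially many bits, so "small" may mean exponentially small. We use two intermediate problems, both with states $(x,y)\in\mathbb R^2$.

**Definition 3 (Chain).** A *link* $(h,g,\delta)$ consists of convex PL functions $h,g$ with positive slopes and a *width* $\delta\ge0$. It allows the step $(x,y)\to(x',y')$ if, for $d=x'-x$ and some $q\in\mathbb R$,
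$$
y=h(x')-q,\qquad y'=-g(x)-q,\qquad |d|\le\delta,\qquad q>0\Rightarrow d=\delta,\qquad q<0\Rightarrow d=-\delta .
$$
A *shear* is a step $(x,y)\to(x,y+f(x))$ for a PL function $f$. A *chain* is a sequence of links and shears. A *solution* is a sequence of allowed steps that starts with $y=0$ and ends with $x=0$.

**Definition 4 (Program).** Let $\xi,e\in\mathbb R^2$ be nonzero. There are two kinds of *gate*.

- A *regular gate* is a map $p\mapsto p+g(\xi\cdot p)\,e$, where $g$ is a bounded PL function and $t\mapsto t+(\xi\cdot e)g(t)$ is strictly increasing.
- A *switch* has $\xi\cdot e>0$. It allows $p\to p+\beta e$ for any *value* $\beta\in[0,1]$ such that the *control* $c=\xi\cdot p$ satisfies
$$
\beta>0\Rightarrow c\le\beta,\qquad \beta<1\Rightarrow c\ge\beta .
$$

A *program* is a sequence of gates together with distinct initial and final lines through the origin. An *accepting run* passes through the gates from the initial line to the final line. The program is *generic* if the initial line is not orthogonal to the $\xi$ of any regular gate and not parallel to the $e$ of any switch.

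A switch has value $1$ when $c<0$ and value $0$ when $c>1$. When $0\le c\le1$, it may take any of the values $0$, $c$ and $1$.

The following standard fact lets us discard small errors.

**Lemma 4 (Rounding).** *Consider polynomially many constraints, each a union of polynomially many rational polyhedra. There is $\zeta=2^{-\mathrm{poly}}$ such that, given a rational point within distance $\zeta$ of every constraint, an exact solution can be found in polynomial time.*

*Proof.* From each constraint, select a polyhedron within distance $\zeta$ of the point. Minimize the largest violation of the selected inequalities by linear programming. The optimum has polynomial bit size, so it is zero when $\zeta$ is small enough. ∎

## 3 Proof of Theorem 1

### 3.1 Our Reduction

The reduction has four steps:
$$
\text{UniqueEOPL}\ \longrightarrow\ \text{programs}\ \longrightarrow\ \text{chains}\ \longrightarrow\ \text{chains without shears}\ \longrightarrow\ \text{two-type markets}.
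$$

In the market, buyers are arranged along a path, and each link describes the goods contested by two neighbors. The coordinate $x$ is a multiplier, $y$ is unspent money, and $q$ is the money shifted by a tie.

In the program, $x$ is a clock and switches guess a vertex. Each vertex of the line is marked during its own time interval. At the end of that interval, the guess is forced to equal the vertex and then its successor. Away from these handovers, the program's output is positive for marked guesses and negative for all others. We show that the output can vanish only where the line ends or a second line is exposed.

### 3.2 Correctness of Our Reduction

**Computing with two registers.** A *word* is a sequence of regular gates and invertible linear maps in which the linear maps multiply to the identity. Conjugating a gate by a linear map gives a gate of the same kind, so the linear maps can be eliminated. A word is a homeomorphism, and its inverse is again a word.

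Call a bounded Lipschitz function $b$ *addable* if, for every $M\ge1$, we can construct in time polynomial in the input size and $\log M$ a word that

- changes the first coordinate of every point of $\mathbb R^2$ by at most $1/M$, and
- is within $1/M$ of $(x,y)\mapsto(x,y+b(x))$ on $[-M,M]^2$.

Such a function may have exponentially many pieces. When a small parameter $\eta$ is present, $O(\cdot)$ hides factors that are independent of $\eta$ and have polynomially many bits.

**Lemma 5.**

1. *Addable functions are closed under linear combinations, affine substitutions, and $b\mapsto\phi\circ b$ for a PL function $\phi$.*
2. *Let $f_1,\dots,f_s$ be bounded PL functions that have integer breakpoints and map integers to integers. Let $F=f_s\circ\dots\circ f_1$, and let $g$ be a bounded PL function vanishing on the integers. Then $b=(g\circ F)\cdot F'$ is addable.*

*Proof.* (1) Sums are obtained by concatenating sufficiently accurate words. Scalar multiples and affine substitutions are obtained by conjugation.

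For $\phi\circ b$, we may assume that $\phi$ is bounded. Multiply $y$ by a small $\eta$, add $b(x)$, apply the regular gate $y\leftarrow y+\eta\phi(y)$, subtract $b(x)$, and divide $y$ by $\eta$. The result is $y+\phi(b(x)+\eta y)$, up to the errors of the two words, which we make much smaller than $\eta$. Only these two words change the first coordinate.

(2) The function $g\circ F$ vanishes at every breakpoint of $F$, so $b$ is continuous and Lipschitz. Put
$$
H_k(x,y)=(f_k(x)+y,\,-\eta x),\qquad H=H_s\circ\dots\circ H_1,\qquad G(x,y)=(x,\,y+\eta^{s+1}g(x)).
$$
Each $H_k$ is a regular gate followed by a linear map. The Jacobian determinant of $H$ is $\eta^s$ on every piece. Let $u$ be the first coordinate of $H$; its gradient is $O(1)$.

Since $DH^{-1}(0,1)=\eta^{-s}(-\partial_yu,\partial_xu)$, the map $H^{-1}GH$ moves a point $p$ along a polygonal path of length $O(\eta)$. The total displacement is
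$$
\eta\,g(u(p))\cdot\big(\text{an average of }(-\partial_yu,\ \partial_xu)\text{ over the pieces along this path}\big).
$$
Our word multiplies $y$ by $\eta$, applies $H^{-1}GH$, and divides $y$ by $\eta$. It changes the first coordinate by $O(\eta)$ everywhere.

Now let $(x,y)\in[-M,M]^2$, and write $F_k=f_k\circ\dots\circ f_1$, with $F_0(x)=x$. Every point of the path is within $O(\eta)$ of $(x,0)$. Its image under $H_k\circ\dots\circ H_1$ is within $O(\eta)$ of $(F_k(x),0)$. In particular, $u(p)=F(x)+O(\eta)$.

If some $F_k(x)$ is within $\sqrt\eta$ of an integer, then $F(x)$ is within $O(\sqrt\eta)$ of an integer. Both $b(x)$ and the change in $y$ are then $O(\sqrt\eta)$.

Otherwise, the whole path uses the same piece of each $f_k$ as $x$ does. Then $\partial_xu=F'(x)+O(\eta)$, and $y$ changes by $b(x)+O(\eta)$. ∎

**Lemma 6.** *Let $w:\{0,\dots,2^N-1\}\to\mathbb Z$ be given by a Boolean circuit. There is $\kappa=2^{-\mathrm{poly}}$ such that $\sum_tw(t)\phi(x-t)$ is addable for every PL function $\phi\ge0$ supported in $[-\kappa/2,\kappa/2]$.*

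*Proof.* By linearity, assume that $w$ is Boolean and is computed by $s\ge1$ binary NAND gates. Put $\kappa=4^{-s-1}$, and translate so that $\phi$ is supported in $[0,\kappa]$.

*Evaluating the circuit.* Number the gates so that wires lead to lower numbers and the output gate is $1$. We evaluate the circuit inside one integer, starting from $4^{s+1}t$. The base-4 digit at position $4^j$ counts the true inputs delivered so far to gate $j$.

Process the bits of $t$ from the most significant down, and then the gates $s,\dots,1$. Each step reads the leading position, which determines the value of that bit or gate, and erases it. If the value is true, the step adds $4^j$ for every outgoing wire to a gate $j$. The last step adds $2$ if the output is true, leaving $2w(t)$.

Before each step, the integer is a multiple of $4$. The step is an integer translation, selected by comparison with at most two thresholds that are also multiples of $4$. Extend it to a PL function $f_k$ by interpolating on the unit interval just below each threshold, and make it constant outside $[0,2^N4^{s+1}]$. The composition satisfies
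$$
F(4^{s+1}t+z)=2w(t)+z\qquad(0\le z\le1).
$$
Apply Lemma 5(2) with $g(z)=\phi(\kappa(z-2))$ and rescale by $\kappa$. This gives an addable $b$ that equals $w(t)\phi(x-t)$ on each window $[t,t+\kappa]$. Its values elsewhere are uncontrolled.

*Masking the other values.* Composing the tents $\max(0,2^i-|z-2^i|)$ for $i=N,\dots,0$ gives $\operatorname{dist}(z,2\mathbb Z)$ on $[0,2^{N+1}]$ and zero elsewhere. Apply Lemma 5(2) to these tents, with $g(z)=\max(0,\frac12-|z-\frac12|)$. We obtain an addable $b_0$ that equals $\frac12-|z-2t-\frac12|$ on $[2t,2t+1]$ for $0\le t<2^N$ and is nonpositive elsewhere.

For $L$ at least the Lipschitz constant of $\phi$, the addable function
$$
\Phi(x)=L\big(b_0(2x+\tfrac12-\kappa)-\tfrac12+\kappa\big)^+
$$
vanishes outside the windows and dominates $\phi(x-t)$ inside them. The required function is $\min(b^+,\Phi)=b^+-(b^+-\Phi)^+$. ∎

**From lines to programs.**

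**Lemma 7.** *UniqueEOPL reduces in polynomial time to finding an accepting run of a generic program.*

*Proof.* Call $v$ *good* if $S(v)\ne v$, $P(S(v))=v$ and $V(S(v))>V(v)$. A vertex with $S(v)\ne v$ that is not good is a solution, so we may assume that $0^r$ is good. Call $u$ *inner* if $u$ and $P(u)$ are good and $S(P(u))=u$.

Reading $v$ as an integer, define its *time* by $\tau(v)=2^rV(v)+v$. Times are distinct integers in $[0,T-1]$ for a suitable $T$, and $v$ can be recovered from $\tau(v)$. Put $W_k=100^{r-k}$, and encode a vertex $u$ as $\langle u\rangle=\sum_{k=1}^rW_ku_k$.

*Signals.* For a small $\omega$, take three trapezoids of height one:

- $\phi^-$ has support $[-5\omega,0]$ and plateau $[-4\omega,-\omega]$;
- $\phi^+$ is its mirror image;
- $\phi^0$ has support $[-3\omega,3\omega]$ and plateau $[-2\omega,2\omega]$.

By Lemma 6, the following functions are addable:
$$
\begin{aligned}
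c_k(x)&=\tfrac12+100^k\sum_{v\text{ good}}\Big[(1-2v_k)\,\phi^-(x-\tau(v))+(1-2S(v)_k)\,\phi^+(x-\tau(v))\Big],\\
\chi(x)&=\sum_{v\text{ good}}\phi^0(x-\tau(v)),\\
b_1(y)&=\sum_{u\text{ inner}}\tau(P(u))\,\phi^0(y-\langle u\rangle),\qquad
b_2(y)=\sum_{u\text{ inner}}\tau(u)\,\phi^0(y-\langle u\rangle).
\end{aligned}
$$
Thus $c_k(x)=\frac12+100^k\pi\,(1-2u^*_k)$, where $\pi=\pi(x)\in[0,1]$ does not depend on $k$. If $\pi>0$, then $x$ is within $5\omega$ of $\tau(v)$ for a good $v$. The *target* $u^*$ is then $v$ if $x<\tau(v)$, and $S(v)$ if $x>\tau(v)$.

Let $\operatorname{ramp}$ rise linearly from $0$ to $1$ on $[-\omega,\omega]$ and be constant outside this interval. Let $K=1+\sum_kW_k$.

*The program.* Fix a small $\eta$. There are four stages.

1. **Guess.** For $k=1,\dots,r$: multiply $y$ by $\eta$, add $c_k(x)$ to $y$, apply the switch with control $y$ and $e=(0,\eta W_k)$, subtract $c_k(x)$, and divide $y$ by $\eta$.
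2. **Mark.** Subtract $b_1(y)$ from $x$, add $\eta\operatorname{ramp}(x)$ to $y$, and add $b_1(y)$ back to $x$. Repeat with $b_2$ and $-\eta\operatorname{ramp}(x)$.
3. **Decode.** For $k=1,\dots,r$: subtract $W_k(c_k(x)-\frac14)$ from $y$, apply the switch with control $100y/W_k$ and $e=(0,W_k)$, and add $W_k(c_k(x)-\frac54)$ to $y$. Then add $K\chi(x)-\eta/2$ to $y$.
4. **Confine.** Add $\psi(x)$ to $y$, for a bounded PL function $\psi$ given below.

Stages 1 and 3 use words with a large parameter $M\ge\eta^{-3}$. Once they are fixed, let $Y$ bound the displacement caused by Stage 1.

In Stage 2, each horizontal addition is implemented as the *inverse* of a word for the opposite addition, with the coordinates exchanged and a parameter much larger than $M+Y$. Such a word barely changes $y$ anywhere, and it is accurate whenever its *output* lies in its box.

Let $D\ge1$ bound the total displacement of Stages 1–3. Let $\psi$ equal $2D+1$ on $(-\infty,0]$, zero on $[\omega,T]$, and $-(2D+1)$ on $[T+1,\infty)$, interpolating linearly in between. The final line is $y=0$. The initial line is $y=-\theta x$, where $0<\theta\le\eta^2/(D+T+1)$ avoids the polynomially many nongeneric values.

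*Every word is accurate on an accepting run.* The run ends at a point $(x,0)$, and the choice of $\psi$ forces $0<x<T+1$. Hence the run starts with $|y|\le\eta^2$, and $|y|\le Y+2$ throughout Stage 2.

Stages 3 and 4 barely change the first coordinate, so Stage 2 ends inside the box of its words. Working backward through Stage 2, all four of its words are accurate, and its net change of the first coordinate is $O(\eta)$.

The first coordinate is therefore $x+O(\eta)$ throughout Stages 1 and 3. Working forward, the words of these stages also operate inside their boxes.

*The acceptance equation.* Let $\beta_k$ be the value of the $k$th switch in Stage 1, and let $1-s_k$ be the value of the $k$th switch in Stage 3. Put
$$
\bar y=\sum_kW_k\beta_k,\qquad R_k=\sum_{j<k}W_j(\beta_j-s_j).
$$
Stage 1 produces $\bar y$ up to $O(\eta^2)$, and the $k$th decoding step subtracts $W_ks_k$. Acceptance therefore means
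$$
R_{r+1}+\eta\big(\varphi-\tfrac12\big)+K\chi(x)+\psi(x)=0, \tag{1}
$$
where
$$
\varphi=\operatorname{ramp}(x-b_1(\bar y))-\operatorname{ramp}(x-b_2(\bar y))+O(\eta).
$$
Just before the $k$th decoding step, $y=R_k+W_k\beta_k+\sum_{j>k}W_j\beta_j+O(\eta)$, and the last sum is at most $W_k/99$. Writing $c_k=c_k(x)$ and $Y_k=R_k/W_k+\beta_k$, the switch rule gives
$$
\beta_k>0\Rightarrow\beta_k\ge c_k-0.01,\qquad \beta_k<1\Rightarrow\beta_k\le c_k+0.01, \tag{2}
$$
$$
Y_k\ge c_k-0.2\Rightarrow s_k=1,\qquad Y_k\le c_k-0.3\Rightarrow s_k=0. \tag{3}
$$

*Case 1: $|x-\tau(v)|\le2\omega$ for a good $v$.* Then $\chi(x)=1$ and $\psi(x)\ge0$, so the left side of (1) is positive. This case is impossible. Applying it to $v=0^r$ gives $x>2\omega$, and hence $\psi(x)\le0$.

*Case 2: $2\omega<|x-\tau(v)|\le3\omega$ for a good $v$.* Here $\pi=1$ and $\psi(x)=0$. By (2), $\beta=u^*$. By (3) and induction on $k$, also $s=\beta$. If $u^*$ were inner, we would have $\varphi=1+O(\eta)$, contradicting (1). So $u^*$ is not inner.

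If $u^*=v$, then $v\ne0^r$ because $x>0$. Either $v$ satisfies (U3), or $P(v)$ is not good although $S(P(v))=v\ne P(v)$.

If $u^*=S(v)$, then $u^*$ is not good. Either $S(u^*)\ne u^*$, or $P(S(u^*))=v\ne u^*$.

In every event, one of $P(v)$, $v$ and $S(v)$ is a solution.

*Case 3: all other $x$.* Now $\chi(x)=0$, so (1) gives $R_{r+1}\ge-2\eta$. Consequently $R_k\ge-2W_k$ for every $k\le r+1$, where $W_{r+1}=0.01$. We claim that
$$
\beta_k>0\ \Rightarrow\ s_k=1\qquad\text{for all }k. \tag{4}
$$

Call $k$ *calm* if $|c_k-\frac12|\le0.05$. The calm indices form an initial segment $1,\dots,k_0$, possibly empty. Suppose that $k$ is calm and $R_k=0$. By (2), $\beta_k\in\{0,1\}\cup[0.44,0.56]$, and (3) gives $s_k=\lceil\beta_k\rceil$. A fractional $\beta_k$ would give $R_{k+1}\le-0.44W_k<-2W_{k+1}$, which is impossible. Hence $R_{k+1}=0$.

It follows that $R_k=0$ for $k\le k_0+1$. For these indices, (4) follows from (2) and (3). For $k\ge k_0+2$, we have $|c_k-\frac12|>5$. Then $\beta_k>0$ forces $c_k<-4.5$, while $Y_k\ge-2$, so again $s_k=1$. This proves (4).

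By (4), every term $W_k(s_k-\beta_k)$ is nonnegative. By (1), their sum is at most $\eta$, and $\varphi\ge\frac12$. Thus the vertex $u$ with $u_k=\lceil\beta_k\rceil$ satisfies $|\bar y-\langle u\rangle|\le\eta$.

Since $x$ is more than $3\omega$ from the time of every good vertex, $\varphi\ge\frac12$ implies that $u$ is inner and
$$
\tau(P(u))<x<\tau(u).
$$
In turn, $\varphi=1+O(\eta)$ and $\psi(x)=0$. Equation (1) now shows that $s\ne\beta$.

Suppose that $\pi=0$ or $u=u^*$. If $u_k=1$, then $c_k\le\frac12$ and $\beta_k\ge1-\eta$, so (2) gives $\beta_k=1=s_k$. If $u_k=0$, then $c_k\ge\frac12$ and $Y_k\le0$, so (3) gives $s_k=0=\beta_k$. This contradicts $s\ne\beta$.

Therefore $x$ is within $5\omega$ of $\tau(v)$ for a good $v$, and $u\ne u^*$. If $x<\tau(v)$, then $\tau(P(u))<\tau(v)\le\tau(u)$ and $u\ne v$. If $x>\tau(v)$, then $\tau(P(u))\le\tau(v)<\tau(u)$ and $P(u)\ne v$.

In both cases $P(u)$, $v$ and $u$ are distinct good vertices with $V(P(u))\le V(v)\le V(u)$. Two of them satisfy (U4). ∎

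**From programs to chains.**

**Lemma 8.** *Finding an accepting run of a generic program reduces in polynomial time to solving a chain.*

*Proof.* Choose coordinates in which the initial line is $y=0$ and the final line is $x=0$.

Call a map $(x,y)\mapsto(x',y')$ *available* if $|y'|=O(|y|+1)$ and the following holds. For every $K\ge1$ there is a block of links and shears, of total width $O(K)$, that enforces the map whenever $|y|\le K$ at its entrance and $|x'|\le K$ at its exit.

Available maps compose. First compute bounds on $y$ from left to right. Then choose the blocks from right to left, noting that a block changes $x$ by at most its total width. Shears by bounded functions are available.

*Normalized links.* For $A,A'>0$, apply the shear $y\leftarrow y+Ax$, the link $(Ax,A'x,\delta)$, and the shear $y\leftarrow y+A'x$. The combined relation is
$$
x'=x+d,\qquad y=Ad-q,\qquad y'=A'd-q, \tag{5}
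$$
with the usual conditions on $d$ and $q$.

*Inverters.* Let $h$ be convex with positive slopes, and let $A,\mu>0$. Apply the shear $y\leftarrow y-Ax$, the link $(h,\mu Ax,\delta)$, and the shear $y\leftarrow y-\mu h(x)$. Then $q=h(x')+Ax-y$.

If $q>0$, then $x=x'-\delta$, which makes this expression negative for a suitable $\delta=O(K)$. The case $q<0$ is symmetric. So $q=0$, and the following map is available:
$$
(x,y)\mapsto\big(h^{-1}(y-Ax),\ -\mu y\big). \tag{6}
$$
With linear $h$, we get $(x,y)\mapsto(cy-ax,-\mu y)$ for all $a,c,\mu>0$.

*The opposite slant.* Apply $y\leftarrow y+x$, then (5) with $A=1$, $A'=3$ and $\delta=6K$, then $y\leftarrow y-x$. In terms of the entering $y$, the state becomes
$$
(2d-q-y,\ \ d+y).
$$
Its second coordinate is at most $7K$ in absolute value. We may therefore apply the inverter $(x,y)\mapsto(3y-x,-y)$, followed by $y\leftarrow y+x$, to obtain
$$
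(x',y')=(d+q+4y,\ \ q+3y).
$$
If $q\ne0$, then $|d+q|\ge6K$, contradicting $|x'|\le K$. Thus $q=0$ and $d=x+y$, so $(x,y)\mapsto(x+5y,3y)$ is available.

Precede this map by $(y-ax,-y)$ and follow it by $(cy-a'x,-\mu y)$. The composition is
$$
(x,y)\mapsto\big(aa'x+(4a'-3c)y,\ 3\mu y\big).
$$
These are all the upper triangular maps with positive diagonal. One more inverter gives negative diagonals. Hence every upper triangular map of positive determinant is available.

*Regular gates.* Composing $(-x-y,-y)$ with (6), for $A=\mu=1$, gives $(h^{-1}(x),y)$. Conjugating by $-I$ exchanges concave and convex functions. Every increasing PL bijection is a composition of ones with at most one kink, so $(\rho(x),y)$ is available for every increasing PL bijection $\rho$.

A regular gate has $\xi_1\ne0$ by genericity. In the coordinates $(\xi\cdot p,\ \xi_1y)$, it is a bounded shear followed by such a map $\rho$. This change of coordinates is upper triangular with positive determinant, so the gate is available.

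*Switches.* Here $e_2\ne0$. Put $J=\xi\cdot e>0$ and use the coordinates $(e_2x-e_1y,\ Jy/e_2)$, which are again available. The switch now moves by $(0,J)$ and has control $\gamma x+y$ for some $\gamma$.

For a small $\delta$, apply $y\leftarrow y+\gamma x-\frac12$, then (5) with $A=1/(2\delta)$ and $A'=(1+J)/(2\delta)$, then $y\leftarrow y-\gamma x+(1+J)/2$. Put $\beta=\frac12+d/(2\delta)$. The control equals $\beta-q$, so the link conditions imply the switch rule. The output is
$$
(x+d,\ y+J\beta-\gamma d),
$$
which is within $O(\delta)$ of the correct one. This block has small width and changes $y$ by a bounded amount, so it composes with the available blocks as above.

A solution of the resulting chain is an accepting run up to arbitrarily small errors at the switches. Lemma 4 removes these errors. ∎

**Removing the shears.**

**Lemma 9.** *Solving a chain reduces in polynomial time to solving a chain without shears.*

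*Proof.* Let $D$ be the total width of the given chain, and put $\Delta=2D+4$. For a convex PL function $f$ and a large $A$, consider the three links
$$
(\tfrac A2x,\tfrac A2x,0),\qquad(Ax,\ Ax+f(x),\ \Delta),\qquad(\tfrac A2x,\tfrac A2x,0).
$$
Each outer link subtracts $Ax$ from $y$. If $q$ belongs to the middle link, the triple enforces
$$
q=A(x+x')-y,\qquad y'=-y-f(x)-2q.
$$
When $|x'|\le D+1$ and $|y|\le A$, the choice $x=x'-\Delta$ makes $q$ negative, and $x=x'+\Delta$ makes it positive. The link conditions therefore force $q=0$. The triple then computes
$$
(x,y)\mapsto\big(-x+y/A,\ -y-f(x)\big).
$$
Every PL function can be written as $f_1(x)-f_2(-x)$ with $f_1,f_2$ convex. Replace each shear by the two corresponding triples.

The total width $D'$ of the new chain does not depend on the numbers $A$, and $|x|\le D'$ in every solution. Each link changes $y$ by $-h(x')-g(x)$. Thus $|y|$ at the entrance of a triple is bounded in terms of the earlier links alone. Choose the numbers $A$ from left to right so that $|y|/A$ is always negligible.

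Now argue backward from the final condition $x=0$. Original links change $|x|$ by at most $D$ in total, and the triples already examined change it by less than $1$ in total. So every triple has $|x'|\le D+1$ and behaves as stated. We obtain an approximate solution of the original chain, and Lemma 4 makes it exact. ∎

**From chains to markets.**

**Lemma 10.** *Solving a chain without shears reduces in polynomial time to computing an exact SPPE of a market whose goods are mixtures of two types.*

*Proof.* Let the links be $(h_k,g_k,\delta_k)$ for $k=1,\dots,N$. For $k=0,\dots,N$, put
$$
\ell_k(t)=N^2+1+2kt-k^2\qquad(0\le t\le N).
$$
These functions are affine and positive. At $t=k-\frac12$, the functions $\ell_{k-1}$ and $\ell_k$ agree and exceed all the others by at least $2$. Choose a small $\nu$ and a much smaller $\sigma$.

*Buyers.* Every good has a position $t$ and a mass $s$. *Team* $k$ consists of a main buyer and a twin.

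- The main buyer has value $(1+\nu)s\ell_k(t)$ if $k<N$, and $s\ell_N(t)$ if $k=N$.
- The twin has value $(1-\nu)s\ell_k(t)$.

All twins and main buyer $N$ are wealthy. Values are affine in $t$, so every good is a mixture of the types $t=0$ and $t=N$.

*Goods.* The function $h_k$ has *owner* $k-1$ and *rival* $k$. The function $g_k$ has owner $k$ and rival $k-1$. Write each of these functions as
$$
f(x)=f^0+w_0x+\sum_{l\ge1}w_l\max(x,a_l),\qquad w_l>0.
$$
For each $l\ge0$, create a good with $s\ell_{\rm rival}(t)=w_l$ and $s\ell_{\rm owner}(t)=\varrho_lw_l$, where
$$
\varrho_0=1+\sigma\delta_k,\qquad \varrho_l=\frac{1+\sigma a_l}{1-\nu}\quad(l\ge1).
$$
Since $1\le\varrho_l\le1+2\nu$, its position is close to $k-\frac12$. Call the good with $l=0$ *plain*. The budget $B_k$ of main buyer $k<N$ is the sum of $\sum_{l\ge0}w_l-\sigma f^0$ over the functions she owns.

*Coarse bounds.* Fix an SPPE, and write main buyer $k$'s bids as $b_ks\ell_k(t)$, so that $b_N=1$. If $b_k<1-\nu$, her twin outbids her everywhere, and she is paced while spending nothing. Hence $|b_k-1|\le\nu$.

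Only the owner's and the rival's teams can therefore win a good, and its price lies within a factor $1\pm4\nu$ of $w_l$.

Let $Q_k$ be the amount team $k$ pays for goods owned by $k-1$, minus the amount team $k-1$ pays for goods owned by $k$. Put $Q_0=0$. Since $\varrho_l\ge1$,
$$
Q_k>0\Rightarrow b_k\ge b_{k-1},\qquad Q_k<0\Rightarrow b_k\le b_{k-1}. \tag{7}
$$
For $k<N$, team $k$ spends the total price of the goods it owns, plus $Q_k-Q_{k+1}$. That total price is within $E$ of $B_k$, where $E$ is $\nu$ times a number determined by the chain. Take $\nu$ so small that $NE$ is less than half of every $w_l$.

If $b_k\ge1$, the twin wins nothing and the team spends at most $B_k$. If $b_k\le1$, the main buyer is paced and the team spends at least $B_k$. Thus, for $k<N$,
$$
b_k\ge1\Rightarrow Q_{k+1}\ge Q_k-E,\qquad b_k\le1\Rightarrow Q_{k+1}\le Q_k+E. \tag{8}
$$
Suppose that $Q_k>NE$. If $b_k>1$, applying (8) and (7) repeatedly to the right gives $b_N>1$. If $b_k\le1$, applying (7) and (8) repeatedly to the left gives $Q_0>0$. Both are contradictions. The case $Q_k<-NE$ is symmetric, so $|Q_k|\le NE$.

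If $b_k>(1+\sigma\delta_k)b_{k-1}$, team $k$ takes the whole plain good of $h_k$ and loses none of its own goods to team $k-1$. This would give $Q_k>NE$. Together with the symmetric argument, we get
$$
(1+\sigma\delta_k)^{-1}\le b_k/b_{k-1}\le1+\sigma\delta_k .
$$

*Exact equations.* Write $b_k=1+\sigma x_k$ and $Q_k=\sigma q_k$. Then $x_N=0$ and $|x_k|\le2\sum_j\delta_j$. As $\sigma$ is much smaller than $\nu$, every main buyer $k<N$ is paced, no twin wins anything, and nonplain goods go to their owners.

Consider a function $f$ with rival $j$. Its plain good costs $w_0(1+\sigma x_j)$. Its good $l\ge1$ is priced by the rival or by the owner's twin, and costs $w_l(1+\sigma\max(x_j,a_l))$. The budget equations are therefore
$$
h_1(x_1)-q_1=0,\qquad g_k(x_{k-1})+q_k+h_{k+1}(x_{k+1})-q_{k+1}=0\quad(1\le k<N).
$$
Put $y_0=0$ and $y_k=-g_k(x_{k-1})-q_k$. Both equations of every link then hold exactly.

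Finally, $q_k>0$ requires a tie on the plain good of $h_k$, which means $x_k-x_{k-1}=\delta_k(1+\sigma x_{k-1})$. Likewise, $q_k<0$ gives $x_{k-1}-x_k=\delta_k(1+\sigma x_k)$. These relations and the ratio bound above are the remaining link conditions, up to $O(\sigma)$. Lemma 4 finishes the proof. ∎

**Time complexity.** The closure operations of Lemma 5 are nested only a constant number of times. In Lemmas 8 and 9, each successive bound is at most a fixed factor of polynomial bit size times the sum of the earlier ones. All other parameters are chosen in a constant number of rounds. Every number therefore has polynomial bit size, and Lemmas 7–10 prove Theorem 1. ∎

## 4 Extension to Approximate Equilibria

### 4.1 Two Types

*Proof of Theorem 2.* Discard buyers and goods whose values are all zero. Sort the vectors $u_i$ and the vectors $w_j$ by angle. For $i\le i'$ and $j\le j'$,
$$
v_{ij}v_{i'j'}-v_{ij'}v_{i'j}=\det(u_i,u_{i'})\det(w_j,w_{j'})\ge0. \tag{9}
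$$

*An ordered equilibrium exists.* Fix equilibrium multipliers of polynomial bit size. Among their equilibrium allocations, take a vertex that maximizes $\sum_{i,j}ij\,p_jx_{ij}$.

Suppose that $x_{ij'},x_{i'j}>0$ with $i<i'$ and $j<j'$. By (9), both buyers are highest bidders on both goods, so both prices are positive. Exchanging shares of equal cost increases the objective, a contradiction.

Thus the winners receive consecutive intervals of goods, overlapping only at endpoints. All multipliers and positive shares are at least $2^{-\mathrm{poly}}$.

*Schedules.* Put $\rho=1-\varepsilon/(6n)$. Let $\Gamma$ be the polynomial-size set of powers of $\rho$ from $1$ down to just below this lower bound. A *schedule* specifies:

- winners $i_1<\dots<i_K$ with multipliers in $\Gamma$, all other multipliers being $1$;
- nonempty intervals $J_1,\dots,J_K$ covering the goods in order, with $\min J_{k+1}-\max J_k\in\{0,1\}$;
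- shares $x_{i_kj}\in\Gamma$ for $j\in J_k$, equal to $1$ except possibly at the endpoints.

The *local price* $\pi_{kj}$ is the highest bid on $j$ among buyers in $[i_{k-1},i_{k+1}]\setminus\{i_k\}$, or zero if there are none. Here $i_0=1$ and $i_{K+1}=n$. The *running total* of a good is obtained by adding its shares in order, rounding down to $\Gamma$ after each addition. A schedule is *valid* if:

1. $v_{i_kj}>0$ and $\alpha_{i_k}v_{i_kj}\ge\rho\,\pi_{kj}$ for all $j\in J_k$;
2. $\sum_jx_{i_kj}\pi_{kj}\le B_{i_k}$, and this sum is at least $\rho^2B_{i_k}$ if $\alpha_{i_k}<1$;
3. no addition takes a running total above $1$, and each final total is at least $\rho^n$.

Condition 1 implies that every buyer $b\ne i_k$ bids at most $\rho^{-n}\pi_{kj}$ on $j\in J_k$. To see this for $b<i_{k-1}$, let $i_l$ be the first winner after $b$. On the first good of $J_l$, buyer $b$ bids at most $\rho^{-1}$ times the bid of $i_l$. By (9), the same holds on $j$. Repeat until reaching $i_{k-1}$. The case $b>i_{k+1}$ is symmetric.

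With $\rho=1$, this argument shows that local prices are the true prices in the ordered equilibrium. Rounding its multipliers and shares down to $\Gamma$ therefore gives a valid schedule.

A valid schedule can be found by a path search in a graph of polynomial size. A state records three consecutive winners, their multipliers, the last good of the middle winner, and that good's running total. A transition chooses one more winner with her multiplier, the next interval and its two end shares, and checks conditions 1–3.

*Recovering the equilibrium.* In a valid schedule, $\rho\pi_{kj}\le p_j\le\rho^{-n}\pi_{kj}$ for $j\in J_k$. Each winner bids at least $\rho^{n+1}\lambda_j$ on her goods. The shares of each good sum to a number in $[\rho^n,\rho^{-n}]$.

Normalize these sums to $1$ and multiply all multipliers by $\rho^{2n}$. No budget is now exceeded. Each buyer either has multiplier $\rho^{2n}$ or spends at least $\rho^{3n+3}$ of her budget. Since $\rho^{3n+3}\ge1-\varepsilon$, this is an $\varepsilon$-approximate SPPE. ∎

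### 4.2 Three Types

We reduce from Pure-Circuit. Its nodes take values in $\{0,1,\bot\}$, and each is the output of exactly one gate.

- NOT negates a Boolean input.
- NOR outputs $0$ if some input is $1$, and outputs $1$ if both inputs are $0$.
- PURIFY has two outputs. At least one is Boolean, and both copy the input if the input is Boolean.

The problem is PPAD-complete even when the graph joining inputs to outputs has total degree at most three (Deligkas et al. 2024).

*Proof of Theorem 3.* Membership is known, so we prove hardness.

*A planar circuit.* Let $[z]$ denote clipping to $[0,1]$. Replace NOT by $[2-3a]$, NOR by $[2-3a-3b]$, and the outputs of PURIFY by $[6a-1]$ and $[6a-4]$. Decode values at most $1/6$ as $0$, values at least $5/6$ as $1$, and the rest as $\bot$. Every assignment with errors at most $1/6$ decodes to a solution.

Draw the circuit with polynomially many crossings. At each crossing, copy the incoming signals to nodes $a,b$ and use the planar gadget
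$$
z=[(a+b)/2],\qquad a'=[2z-b],\qquad b'=[2z-a].
$$
Errors accumulate only additively along a wire. The graph is now planar with degree at most four, so it has an orthogonal grid drawing of polynomial area (Valiant 1981). Scale the drawing by $10$.

Give $\mathbb Z^2$ the squared norm $Q(z)=z_1^2-z_1z_2+z_2^2$, which makes it a triangular lattice. Turn every interior lattice point of a wire into a node computing $1-a$ from its predecessor $a$. A detour around one lattice triangle, in the middle of a scaled grid edge, changes the parity of the wire. We can therefore make every coefficient negative. Each gate now has the form
$$
z_i=\Big[\theta_i-\sum_kw_{ik}z_k\Big],\qquad 0<\theta_i\le5,\quad 0<w_{ik}\le6, \tag{10}
$$
with at most two inputs, each a lattice neighbor of $i$. Every node $i$ also has a lattice neighbor $e(i)$ that is not a node. It suffices to satisfy (10) with error $O(1/R)$, for a large enough polynomial $R$.

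*The market.* Create a buyer for each lattice point $s$ in a box around the drawing. Buyers that are not nodes are wealthy. Buyer $s$ values a unit mass at position $p$ at
$$
\ell_s(p)=C+Q(p)-Q(p-s).
$$
This is affine in $p$. Choose a polynomially large $C$ such that $C/2\le\ell_s\le2C$ on a triangle containing the box. Every good is then a mixture of the three corners.

Put $\mu=1/(100C)$ and $\varepsilon=\mu/(100R)$. Node $i$ owns two kinds of goods.

- For each input $k$, an *input good* at $i+(k-i)/3$, with mass chosen so that $k$ values it at $w_{ik}/\mu$.
- For $l=0,\dots,R$, a *ladder good* on the segment from $i$ to $e(i)$, at the point where $\ell_{e(i)}/\ell_i=1-\mu(1-l/R)$. Buyer $e(i)$ values it at $20$ if $l=0$, and at $1/R$ otherwise.

The budget of node $i$ is $B_i=20+\theta_i+\sum_kw_{ik}(1/\mu-1)$. Note that $\varepsilon B_i\le1/R$.

For a point on a lattice edge, all lattice points other than the endpoints are at squared distance at least $3/4$. So on an input good, the unit values of $i$, of $k$ and of everyone else are separated by gaps exceeding $1/4$. On a ladder good, everyone else is more than $1/4$ below both $i$ and $e(i)$.

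*Decoding.* In an $\varepsilon$-approximate SPPE, write $\alpha_i=1-\mu(1-z_i)$ for each node $i$. Buyer $i$ receives none of her ladder good $l$ if $z_i<(l-1)/R$.

Suppose that a node $i$ with the smallest multiplier has $z_i<-1/R$. She receives none of her ladder goods. She also receives no good owned by another node, since its owner has a clearly higher value and at least her multiplier. She thus spends at most $\sum_kw_{ik}/\mu\le B_i-8$, contradicting (d).

Hence all multipliers are at least $1-2\mu$, and pacing lowers each unit bid by at most $0.04$. Each input good therefore goes entirely to its owner, at price $w_{ik}(1/\mu-1+z_k)$. Ladder good $l$ goes to $i$ or $e(i)$, and entirely to $i$ if $z_i>(l+1)/R$. Whenever $i$ receives a share of it, its price is $1-O(\varepsilon)$ times its value to $e(i)$.

Put $\bar z_i=\max(z_i,0)$. Buyer $i$'s spending minus her budget is at most
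$$
\bar z_i+\sum_kw_{ik}\bar z_k-\theta_i+O(1/R),
$$
with equality up to $O(1/R)$ when $z_i>1/R$. Conditions (c) and (d) now give, respectively,
$$
\begin{aligned}
z_i>1/R\ &\Rightarrow\ \bar z_i\le\theta_i-\sum_kw_{ik}\bar z_k+O(1/R),\\
z_i<1-1/R\ &\Rightarrow\ \bar z_i\ge\theta_i-\sum_kw_{ik}\bar z_k-O(1/R).
\end{aligned}
$$
Thus $\bar z$ satisfies (10) with error $O(1/R)$. Since $1/\varepsilon$ is polynomial in the number of buyers, the theorem follows. ∎

## 5 Conclusion

The tractability of markets with few valuation types depends on the goods being of pure type. Mixtures of two types make exact equilibria UEOPL-hard while still allowing an FPTAS. Mixtures of three types make inverse-polynomial approximation PPAD-complete.

Two questions remain. We place the exact two-type problem between UEOPL and PPAD, but do not show that it is complete for either class. Is it PPAD-hard, or does it also lie in PLS? Also, our FPTAS relaxes both ties and the condition $\alpha_i=1$. Does one exist for the stricter notion of Chen and Li (2025), which relaxes only the spending threshold?

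## References

- Balseiro, S.; Kroer, C.; and Kumar, R. 2021. Contextual standard auctions with budgets: Revenue equivalence and efficiency guarantees. arXiv:2102.10476.
- Chen, X.; Kroer, C.; and Kumar, R. 2024. The complexity of pacing for second-price auctions. *Mathematics of Operations Research* 49(4).
- Chen, X.; and Li, Y. 2025. Constant inapproximability of pacing equilibria in second-price auctions. arXiv:2501.15295.
- Conitzer, V.; Kroer, C.; Sodomka, E.; and Stier-Moses, N. E. 2022. Multiplicative pacing equilibria in auction markets. *Operations Research* 70(2).
- Deligkas, A.; Fearnley, J.; Hollender, A.; and Melissourgos, T. 2024. Pure-Circuit: Tight inapproximability for PPAD. *Journal of the ACM* 71(5).
- Deligkas, A.; Fearnley, J.; and Savani, R. 2020. Path polymatrix games are PPAD-hard. arXiv:2002.12119.
- Fearnley, J.; Gordon, S.; Mehta, R.; and Savani, R. 2020. Unique end of potential line. *Journal of Computer and System Sciences* 114.
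- Hénon, M. 1976. A two-dimensional mapping with a strange attractor. *Communications in Mathematical Physics* 50.
- Hollender, A.; Maystre, G.; and Risse, K. 2026. On cutting cakes and crossing curves. arXiv:2606.13980.
- Huang, Y.; Yan, Y.; Wang, Z.; and Liu, Z. 2026. Pacing equilibria in second-price auctions with few goods. arXiv:2605.09332.
- Hubáček, P.; and Yogev, E. 2017. Hardness of continuous local search: Query complexity and cryptographic lower bounds. In *SODA*.
- Liu, Z. 2026. Tight inapproximability of pacing and throttling equilibria in second-price auctions. arXiv:2608.16682.
- Ortiz, L. E.; and Irfan, M. T. 2017. Tractable algorithms for approximate Nash equilibria in generalized graphical games with tree structure. In *AAAI*.
- Valiant, L. G. 1981. Universality considerations in VLSI circuits. *IEEE Transactions on Computers* 30(2).
- Yan, Y.; Wang, Z.; and Liu, Z. 2026. Pacing equilibria in second-price auctions with few buyers. In *AAAI*.
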